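# A Short Convergence Proof for Benders Decomposition with Column-and-Row Generation on Linear Programs with Column-Dependent-Rows

Claude

*Autonomous unpublished manuscript*

**Abstract:** Muter, Birbil, and Bülbül (2018) combined Benders decomposition with simultaneous column-and-row generation to solve linear programs with column-dependent-rows (CDR-problems). Their main theorem states that the current solution is optimal once the row-generating pricing subproblem finds no improving column. Its proof relies on six lemmas, which follow bases, extreme points, and extreme rays through a sequence of growing problems. In this paper, we derive the theorem from one elementary inequality and linear programming duality. We keep the three assumptions that define CDR-problems and the assumption that the dual polyhedron is nonempty. Like the original proof, ours needs each Benders cut to respect the dual constraints of all subproblem variables induced so far, and an example shows that this requirement cannot be dropped. Finite convergence follows by counting, provided that the restricted master problems have optimal solutions.

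**Keywords:** linear programming; column-dependent-rows; column-and-row generation; Benders decomposition; pricing subproblem; duality.

---

**1. Introduction.** In a linear program with column-dependent-rows, or a CDR-problem, two groups of variables are tied together by linking constraints that enter the formulation only as columns are generated. Muter et al. (2013) defined this class, which includes quadratic set covering and time-constrained routing among its applications. A missing column is hard to price in such a problem, because it appears in missing rows whose dual values are unknown. The *thinking-ahead* approach of Muter et al. (2013) anticipates these values in a row-generating pricing subproblem (PSP).

Muter et al. (2018) carried this approach over to Benders decomposition (Benders, 1962) and established the correctness and finite convergence of the resulting algorithm in their Theorem 3.1. Two lemmas first show that the lifting problem inside the PSP has a solution. Four more show that lifting preserves a basis of the master problem, its reduced costs, the optimality of the subproblem solution, and the extremality of the dual vectors behind the cuts. The theorem is then obtained by repeated lifting until the full problem is restored. We know of no other proof of this theorem.

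We prove the same theorem without restoring the full problem. A single linking constraint bounds the contribution of a whole block of missing variables (Lemma 3.1), and a weighted sum of these bounds shows that no feasible solution improves on the current one. No basis is tracked, and the lifted cuts are never shown to be extreme, not even for finite convergence.

Several ingredients come from earlier work. Bounding the optimal value through reduced costs is standard in column generation (Lübbecke and Desrosiers, 2005). Frangioni and Gendron (2013) and Sadykov and Vanderbeck (2013) use Lagrangian bounds to stop column-and-row generation in other settings, and Spliet (2024) gives a simplified account of column-and-row generation itself. From Muter et al. (2018) we retain the easy observation that the current solution stays feasible when padded with zeros. Dual vectors with one nonzero entry also occur in their Lemma 3.1, where they show unboundedness, and in their routing application. Our contribution is to show that the smallest such vector suffices for the entire optimality proof.

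**2. Motivation.** The generic CDR-problem is

$$
\begin{array}{lll}
(\mathbf{MP}) & \text{minimize} & c^\top y+d^\top x,\\
& \text{subject to} & Ay\ge a,\quad Bx\ge b,\quad Cy+Dx\ge r,\quad y\ge 0,\quad x\ge 0.
\end{array}
$$

The finite sets $K$ and $N$ index $y$ and $x$, and the finite sets $J$, $M$, and $I$ index the three groups of constraints. The rows in $I$ are the *linking* constraints. As in Muter et al. (2018), the dual polyhedron

$$\Phi=\{(v,w)\ge 0\mid B^\top v+D^\top w\le d\}$$

is assumed to be nonempty. Its extreme points $P_\Phi$ and extreme rays $Q_\Phi$ define the Benders master problem

$$
\begin{array}{llll}
(\mathbf{BMP}) & \text{minimize} & c^\top y+z,\\
& \text{subject to} & Ay\ge a,\quad y\ge 0,\\
&& b^\top v+(r-Cy)^\top w\le z, & (v,w)\in P_\Phi,\\
&& b^\top v+(r-Cy)^\top w\le 0, & (v,w)\in Q_\Phi.
\end{array}
$$

Linear programming (LP) duality gives the usual equivalence (Benders, 1962):

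$$
(y,z)\text{ is feasible for }(\mathbf{BMP})\iff (y,x)\text{ is feasible for }(\mathbf{MP})\text{ for some }x\text{ with }d^\top x\le z. \tag{1}
$$

The algorithm sees only some of the variables and constraints of $\Phi$, and both sets change during a run. Relating its cuts to $P_\Phi$ and $Q_\Phi$ is therefore laborious. By (1), we may instead compare the current solution with an arbitrary feasible solution of (**MP**). The only obstacle is that a cut may violate the dual constraints of the missing $x$-variables. These variables are bounded above in terms of missing $y$-variables, so we can charge the violation to the latter. We show that the row-generating PSP already subtracts at least this charge from their reduced costs.

**3. Proposed Analysis.** We first fix the notation and recall the algorithm. The complete proof is in Section 3.3.

**3.1 Notation and Previous Work.** The linking constraints and the $x$-variables of a CDR-problem are partitioned into *blocks*. Block $\beta$ has rows $I_\beta$, variables $N_\beta$, and a nonempty family $\mathcal S_\beta$ of *minimal variable sets* $S\subseteq K$. Each such set is regarded as labeled by its block. A set $L\subseteq K$ *induces* $\beta$ if it contains a member of $\mathcal S_\beta$. We write $I_L$ and $N_L$ for the rows and $x$-variables of the blocks induced by $L$.

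For $S\in\mathcal S_\beta$ and $k\in S$, let $\Delta_+^L(S,k)$ consist of the rows $i\in I_\beta$ with

$$
r_i=0,\qquad C_{ik}>0,\qquad C_{il}=0\ \text{ for } l\in (L\cup S)\setminus\{k\},\qquad D_{in}<0\ \text{ for } n\in N_\beta. \tag{2}
$$

When $S$ is added to $L$, such a row reads $C_{ik}y_k\ge\sum_{n\in N_\beta}|D_{in}|x_n$.

The three assumptions on CDR-problems are stated in Appendix A. They say that an $x$-variable occurs in no linking constraint outside its block (A.1), that a restricted solution padded with zeros satisfies the missing linking constraints (A.2), and that $\Delta_+^L(S,k)\neq\emptyset$ whenever $L$ does not induce the block of $S$ (A.3). Table 1 relates our notation to the original one.

Table 1: Notation.

| This paper | Meaning | Muter et al. (2018) |
|---|---|---|
| $I_\beta$, $N_\beta$ | rows and $x$-variables of a block | $\Delta(S_K)$, $S_N(S_K)$ |
| $\lambda_p$ | dual value of a cut | $\gamma_p$, $\mu_q$ |
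| $\epsilon_p d_n$ | right hand side of a dual constraint | $d_n(p)$ |
| $\alpha_{S,k}(p)$ | value of the lifting problem | $\alpha_{S_K^k}(p)$ |
| $\mathcal F\subseteq\mathcal M_k$ | family of minimal variable sets containing $k$ | $\mathcal F_k\in\mathcal P_k$ |

**3.2 Cut Generation and Column-and-Row Generation.** The algorithm maintains sets $\bar K\subseteq K$, $\bar I=I_{\bar K}$, and $\bar N\subseteq N_{\bar K}$, along with finitely many cuts. A block is *missing* if $\bar K$ does not induce it, and we abbreviate $\Delta_+^{\bar K}$ to $\Delta_+$.

Cut $p$ is given by a vector $(v^p,w^p)\ge 0$ indexed by $M$ and $\bar I$. We set $\epsilon_p=1$ for an optimality cut and $\epsilon_p=0$ for a feasibility cut, and define

$$
g_k^p=\sum_{i\in\bar I}C_{ik}w_i^p\quad(k\in K),\qquad h^p=b^\top v^p+\sum_{i\in\bar I}r_iw_i^p .
$$

The short-and-restricted Benders master problem, with its dual variables in parentheses, is

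$$
\begin{array}{llll}
(\textbf{SR-BMP}) & \text{minimize} & \sum_{k\in\bar K}c_ky_k+z,\\
(u_j) & \text{subject to} & \sum_{k\in\bar K}A_{jk}y_k\ge a_j, & j\in J,\\
(\lambda_p) && \epsilon_pz+\sum_{k\in\bar K}g_k^py_k\ge h^p, & \text{for each cut }p,\\
&& y_k\ge 0, & k\in\bar K.
\end{array}
$$

At iteration $t$, let $(\bar y^t,\bar z^t)$ be an optimal solution with value $Z^t$, and let $\bar y'$ be $\bar y^t$ padded with zeros. For an optimal dual solution $(u,\lambda)\ge0$, put

$$\bar c_k=c_k-\sum_{j\in J}A_{jk}u_j-\sum_p\lambda_pg_k^p,\qquad k\in K.$$

LP duality gives

$$
\sum_p\lambda_p\epsilon_p=1,\qquad \bar c_k\ge 0\ \text{ for }k\in\bar K,\qquad Z^t=a^\top u+\sum_p\lambda_ph^p. \tag{3}
$$

The subproblem (**SR-BSP**) minimizes $d^\top x$ over the vectors $x\ge0$ supported on $\bar N$, subject to the rows in $M$ and $\bar I$ with $y=\bar y'$. New cuts come from its dual (**SR-DBSP**). This dual is feasible, because by Assumption A.1 any point of $\Phi$ restricts to a solution of it. Every stored cut is required to respect the dual constraints of the induced $x$-variables:

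$$
\sum_{m\in M}B_{mn}v_m^p+\sum_{i\in\bar I}D_{in}w_i^p\le\epsilon_pd_n,\qquad n\in N_{\bar K}. \tag{4}
$$

**Row-Generating Pricing Subproblem and Lifting.** For $n\notin N_{\bar K}$, let

$$\delta_n^p=\sum_{m\in M}B_{mn}v_m^p-\epsilon_pd_n.$$

Given a missing block $\beta$, a set $S\in\mathcal S_\beta$, and $k\in S\setminus\bar K$, the lifting problem for cut $p$ is

$$
\begin{array}{rlll}
\alpha_{S,k}(p)=\text{maximize} & \sum_{i\in I_\beta}C_{ik}\omega_i, && \text{(5a)}\\
\text{subject to} & \sum_{i\in I_\beta}D_{in}\omega_i\le-\delta_n^p, & n\in N_\beta, & \text{(5b)}\\
& \omega_i=0, & i\in I_\beta\setminus\Delta_+(S,k), & \text{(5c)}\\
& \omega_i\ge 0, & i\in\Delta_+(S,k), & \text{(5d)}\\
& |I_\beta|\text{ linearly independent constraints in (5b)-(5d) are tight.} && \text{(5e)}
\end{array}
$$

This is problem (21) of Muter et al. (2018). Let $\mathcal M_k$ be the family of minimal variable sets that contain $k$ and belong to missing blocks. The row-generating PSP computes

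$$
\zeta_{yx}=\min_{k\in K\setminus\bar K}\Big\{\bar c_k-\max_{\mathcal F\subseteq\mathcal M_k}\sum_p\lambda_p\sum_{S\in\mathcal F}\alpha_{S,k}(p)\Big\}, \tag{6}
$$

where the minimum over the empty set is $+\infty$.

When new $y$-variables induce a missing block, an *update* adds its rows to $\bar I$ and may add its variables to $\bar N$. It also extends each $w^p$ by a feasible solution of (5), using the optimal one if the PSP has supplied it.

**The Algorithm.** Starting from cuts that satisfy (4), an iteration proceeds as follows.

1. Solve (**SR-BMP**) by column generation, adding variables with $\bar c_k<0$ (the $y$-PSP). If they induce new blocks, update and repeat this step.
2. Solve (**SR-DBSP**) to obtain an optimal extreme point ($\epsilon=1$) or an extreme ray of unboundedness ($\epsilon=0$). If this vector violates (4) for some $n\in N_{\bar K}\setminus\bar N$, add $n$ to $\bar N$ and repeat this step (the $x$-PSP).
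3. If $(\bar y^t,\bar z^t)$ violates the corresponding cut, as it always does for a ray, store the cut and return to Step 1.
4. Solve (6), and stop if $\zeta_{yx}\ge0$. Otherwise, add to $\bar K$ the minimizing index $k$ and the members of the sets in its maximizing family, update, and return to Step 1.

Condition (4) is maintained throughout. Step 2 enforces it for a new cut. By Assumption A.1, an update leaves the old inequalities in (4) unchanged, and the new ones are exactly (5b).

Muter et al. (2018) describe the test in Step 2 only for extreme points, and their proof takes (4) for granted for rays. The test is vacuous when the $x$-variables enter together with their block, as they do in that paper's convergence lemmas and experiments. Otherwise, the theorem can fail without it; see Appendix B.

**3.3 Convergence Analysis.** The following lemma transfers the dual violation of a missing block to the missing $y$-variables.

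LEMMA 3.1 (BOUND FOR A MISSING BLOCK) *Suppose that Assumptions A.1 and A.3 hold. Let $\beta$ be a missing block and $p$ a cut. Then the values $\alpha_{S,k}(p)$, for $S\in\mathcal S_\beta$ and $k\in S\setminus\bar K$, exist and are non-negative, and every feasible solution $(y,x)$ of* (**MP**) *satisfies*

$$
\sum_{n\in N_\beta}\delta_n^px_n\le\sum_{S\in\mathcal S_\beta}\ \sum_{k\in S\setminus\bar K}\alpha_{S,k}(p)\,y_k. \tag{7}
$$

PROOF. For a row $i\in\Delta_+(S,k)$, let $\theta_i$ be the smallest $\theta\ge0$ such that $\theta|D_{in}|\ge\delta_n^p$ for all $n\in N_\beta$. This number does not depend on $S$ or $k$. The vector with $\omega_i=\theta_i$ and zeros elsewhere satisfies (5b)-(5d). It also satisfies (5e): the other coordinates give $|I_\beta|-1$ tight constraints, and by the minimality of $\theta_i$, some constraint with a nonzero coefficient on $\omega_i$ is tight as well. Since $\Delta_+(S,k)\neq\emptyset$ by Assumption A.3 and (5e) admits only finitely many points, $\alpha_{S,k}(p)$ exists and

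$$
0\le C_{ik}\theta_i\le\alpha_{S,k}(p),\qquad i\in\Delta_+(S,k). \tag{8}
$$

We now choose one row. Let $L\supseteq\bar K$ be a maximal subset of $K$ that does not induce $\beta$. Then $L\ne K$, and for every $k\notin L$ there is a set $S_k\in\mathcal S_\beta$ with $k\in S_k\subseteq L\cup\{k\}$. Applied to $L$ and any one pair $(S_k,k)$, Assumption A.3 yields a row $i\in I_\beta$ with $r_i=0$, $D_{in}<0$ for $n\in N_\beta$, and $C_{il}=0$ for $l\in L$. Every $k$ with $C_{ik}>0$ thus lies outside $L$, and $i\in\Delta_+(S_k,k)$ because $(\bar K\cup S_k)\setminus\{k\}\subseteq L$. Therefore,

$$
\sum_{n\in N_\beta}\delta_n^px_n\ \le\ \theta_i\sum_{n\in N_\beta}|D_{in}|x_n\ \le\ \theta_i\sum_{k:\,C_{ik}>0}C_{ik}y_k\ \le\ \sum_{k:\,C_{ik}>0}\alpha_{S_k,k}(p)\,y_k .
$$

Besides $x,y\ge0$, the three inequalities use the definition of $\theta_i$, row $i$ of (**MP**) with Assumption A.1, and (8), respectively. The last sum consists of some of the non-negative terms on the right hand side of (7). □

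THEOREM 3.1 (CORRECTNESS AND FINITE CONVERGENCE) *Suppose that* (**MP**) *satisfies Assumptions A.1-A.3 and that $\Phi\neq\emptyset$.*

*(i) Let the row-generating PSP be called at iteration $t$ with an optimal solution $(\bar y^t,\bar z^t)$ of* (**SR-BMP**)*, whose cuts satisfy* (4)*. If $\zeta_{yx}\ge0$, then $(\bar y',\bar z^t)$ is optimal for* (**BMP**)*.*

*(ii) If every* (**SR-BMP**) *encountered has an optimal solution, then the algorithm stops after finitely many steps with an optimal solution of* (**BMP**)*.*

PROOF. (i) The PSP is called only when (**SR-DBSP**) has an optimal value of at most $\bar z^t$. By LP duality, (**SR-BSP**) then has a solution $\bar x$ with $d^\top\bar x\le\bar z^t$. The pair $(\bar y',\bar x)$ is feasible for (**MP**) by Assumption A.2. Hence, by (1), $(\bar y',\bar z^t)$ is feasible for (**BMP**), with value $Z^t$.

Now let $(y,x)$ be any feasible solution of (**MP**). For a cut $p$, summing the rows in $M$ and $\bar I$ with weights $v^p$ and $w^p$ gives

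$$
h^p\le\sum_{k\in K}g_k^py_k+\sum_{n\in N}\Big(\sum_{m\in M}B_{mn}v_m^p+\sum_{i\in\bar I}D_{in}w_i^p\Big)x_n .
$$

For $n\in N_{\bar K}$, the coefficient of $x_n$ is at most $\epsilon_pd_n$ by (4). For all other $n$, it equals $\epsilon_pd_n+\delta_n^p$ by Assumption A.1. Applying (7) to each missing block, we obtain

$$
h^p\le\epsilon_p\,d^\top x+\sum_{k\in K}g_k^py_k+\sum_{k\notin\bar K}\ \sum_{S\in\mathcal M_k}\alpha_{S,k}(p)\,y_k .
$$

Sum these inequalities with weights $\lambda_p$, add $a^\top u\le u^\top Ay$, and use (3). The result is

$$
c^\top y+d^\top x-Z^t\ \ge\ \sum_{k\in\bar K}\bar c_ky_k+\sum_{k\notin\bar K}\Big(\bar c_k-\sum_p\lambda_p\sum_{S\in\mathcal M_k}\alpha_{S,k}(p)\Big)y_k .
$$

The first sum is non-negative by (3). Each coefficient in the second is at least $\zeta_{yx}\ge0$, since $\mathcal F=\mathcal M_k$ is allowed in (6). Thus $c^\top y+d^\top x\ge Z^t$, and by (1) no feasible solution of (**BMP**) has a value below $Z^t$.

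(ii) The sets $\bar K$ and $\bar N$ only grow, so they change finitely often. After the last change and its update, the feasible region of (**SR-DBSP**) is fixed, and stored cuts are no longer modified. Each later iteration that does not stop stores a cut derived from an extreme point or extreme ray of this region. The cut is new, because the current solution violates it and satisfies all the stored cuts. A polyhedron has finitely many extreme points and, up to scaling, finitely many extreme rays. Hence the algorithm stops, and (i) applies. □

**4. Conclusions.** Under the hypotheses of Theorem 3.1, the stopping rule of Muter et al. (2018) is justified by a weighted sum of the constraints of (**MP**), with one row taken from each missing block. The argument uses only two properties of the stored dual vectors: non-negativity and (4). Finite convergence needs extremality only when a cut is created. The original lemmas on bases remain useful for warm starting the simplex method, but the theorem does not depend on them.

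**Appendix A.** We state the assumptions of Muter et al. (2013, 2018) in the notation of Section 3.1.

ASSUMPTION A.1 *If $i\in I$ and $n\in N$ belong to different blocks, then $D_{in}=0$.*

ASSUMPTION A.2 *Let $L\subseteq K$, and let $y\ge0$ and $x\ge0$ be supported on $L$ and $N_L$, respectively. If $(y,x)$ satisfies the rows in $J$, $M$, and $I_L$, then it satisfies the rows in $I\setminus I_L$.*

ASSUMPTION A.3 *If $L\subseteq K$ does not induce block $\beta$, then $\Delta_+^L(S,k)\ne\emptyset$ for all $S\in\mathcal S_\beta$ and $k\in S$.*

The original assumptions are phrased in terms of generating variables. The partition into blocks is the form in which Muter et al. (2018) use the first assumption, after their equation (19) and in their Lemma 3.6. Assumption A.2 is the redundancy property used in their Lemma 3.5.

Their third assumption prescribes the form of a row at the moment it is first introduced, and (2) expresses this. The proof of their Lemma 3.4 uses a stricter reading, in which $C_{il}=0$ for *all* $l\in K\setminus\{k\}$. If (2) is read in that way, both in Assumption A.3 and in (5), our proof still applies and the set $L$ becomes unnecessary. In the proof of Lemma 3.1, one then takes any $S\in\mathcal S_\beta$, $k\in S\setminus\bar K$, and $i\in\Delta_+(S,k)$, and sets $S_k=S$, since $y_k$ is the only $y$-variable in row $i$.

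**Appendix B.** We show that (4) cannot be waived for feasibility cuts. Consider

$$
\text{minimize } y_1\quad\text{subject to}\quad x_1+x_2\ge1,\quad y_1-2x_1-x_2\ge0,\quad y_1,x_1,x_2\ge0 .
$$

There is one block, with minimal variable set $\{1\}$. Assumptions A.1-A.3 hold, and $0\in\Phi$. Start with $\bar K=\{1\}$, $\bar N=\{1\}$, and the optimality cut $z\ge0$ given by the origin.

The first master solution has $\bar y_1=0$. Problem (**SR-DBSP**) maximizes $v-\bar y_1w$ subject to $v\le2w$ and $v,w\ge0$, and it is unbounded along the extreme ray $(2,1)$. This ray violates the dual constraint $v\le w$ of $x_2$.

If its cut $y_1\ge2$ is stored regardless, the next master solution is $(\bar y_1,\bar z)=(2,0)$. The origin is then the optimal extreme point of (**SR-DBSP**), and it yields neither a new $x$-variable nor a violated cut. No $y$-variable is missing, so the algorithm stops with value 2. However, $(y_1,x_1,x_2)=(1,0,1)$ is feasible with value 1.
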